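# A FOUR-THIRDS LAW FOR SHARED SUBSPACES IN MATRIX REGRESSION WITH LOW-RANK LOADINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matrix regression model of Wang, Zhang, Li and Zhang (2025), each of $n$ individuals supplies $m$ observations. The $p\times p$ coefficient matrices share $K$-dimensional column and row spaces, and each has rank at most $r\le K$. We ask how much the inner rank $r$ helps in learning the shared subspaces. Under Gaussian design, and with enough individuals for a spectral initialization, we determine the minimax risk up to absolute constants, for both linear and logistic responses. At unit noise level and with well-represented subspaces, the risk decreases first as $m^{-2}$, then as $m^{-4}$, and finally as $m^{-1}$. The parametric rate is attainable if and only if $m\gtrsim r^{2/3}K^{4/3}$. This threshold differs from both natural parameter counts, $rK$ and $K^2$. A polynomial-time estimator attains the rate by repeating individual rank-$r$ approximations inside a shrinking sequence of common subspaces.

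**Keywords:** Homogeneity pursuit, matrix data, minimax rate, nuisance parameters, subspace.

## 1. Introduction

### 1.1. Individual Rank and Shared Dimension in Matrix Regression

Wang, Zhang, Li and Zhang (2025) model the coefficient matrices of related individuals as
$$B_i=CL_{1i}L_{2i}^\top R^\top,\qquad C,R\in\mathbb R^{p\times K},\quad L_{1i},L_{2i}\in\mathbb R^{K\times r}.$$
The inner rank $r$ separates this model from an ordinary Tucker decomposition. It lowers the number of parameters specific to an individual from $K^2$ to about $2rK$. Their rates treat $r$ and $K$ as constants, so the effect of this saving is not visible in them.

The loadings are nuisance parameters for the estimation of $C$ and $R$. How many observations must each individual supply before not knowing the loadings becomes harmless? Counting parameters suggests $m\asymp rK$. We show that the answer is $m\asymp r^{2/3}K^{4/3}$.

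Suppose that the noise level is constant, that every shared direction receives a fraction of order $1/K$ of a unit signal, and that $n$ is large enough for a spectral initialization. The minimax mean squared sine of the principal angles then has the following order.

| Observations per individual | Minimax risk |
|---|---|
| $m\lesssim rK$ | $pK^3/(nm^2)$ |
| $rK\lesssim m\lesssim r^{2/3}K^{4/3}$ | $pr^2K^5/(nm^4)$ |
| $m\gtrsim r^{2/3}K^{4/3}$ | $pK/(nm)$ |

Our contributions are as follows.

1. We construct a polynomial-time estimator that attains these rates with no logarithmic loss. It needs only $m\ge4$ and no bound on any condition number.
2. We prove a matching lower bound for linear and logistic responses. In the least favorable populations, half of the individuals load weakly on one small block of shared directions.
3. We show that the gain from low rank belongs to the average principal angle. For the largest angle, the parametric rate requires $m\gtrsim K^2$ even when $r=1$.

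### 1.2. Related Literature

For vector covariates, estimation of a shared subspace was studied by Tripuraneni, Jin and Jordan (2021). Niu, Su, Xu and Yang (2024) found the optimal rate for well-represented subspaces, and Cai, Chakraborty and Kpotufe (2026) removed the dependence on the condition number. In the notation of Section 2, their squared error is $p/(n\mu)+p/(n\mu^2)$. Vector loadings have no inner rank, and this rate has only two regimes.

For matrix covariates, Wang et al. (2025) fit each individual separately before pooling, and they require $m\gtrsim p\log(np)$ in the absence of sparsity. Magakyan et al. (2026) analyze alternating minimization for noiseless responses and unrestricted $K\times K$ cores. They use at least order $K^3$ observations per individual and a well-conditioned average coefficient matrix. The closest work is Agterberg (2026), which obtains the parametric rate for the common subspace of noisy symmetric matrices with full-rank cores. In our notation, the conditions of that upper bound force $\mu\gtrsim K^2$. In our model the necessary and sufficient condition is $\mu\gtrsim(r^2K)^{1/3}$. To our knowledge, neither this condition nor the $m^{-4}$ regime has appeared before.

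Several of our tools are borrowed. The scale at which singular vectors of a rectangular matrix become estimable is known from Benaych-Georges and Nadakuditi (2012), Cai and Zhang (2018), and Montanari and Wu (2022). First-moment statistics for nonlinear responses go back to Brillinger (1982). Products of two independent averages are used by Kong et al. (2020) and Niu et al. (2024). Our recursion resembles the dimension halving of Lai, Rao and Vempala (2016). The lower bound uses the local parameterization of Vu and Lei (2013), second moments as in Perry et al. (2018), an increment argument as in Reeves, Xu and Zadik (2019), and an inequality of the type in Lions and Villani (1995).

### 1.3. Notation

We write $\|M\|$, $\|M\|_F$ and $\sigma_l(M)$ for the operator norm, the Frobenius norm and the $l$-th singular value. A $k$-frame is a matrix $U$ with $k$ orthonormal columns, and $P_U=UU^\top$. The concatenation $[M_1,\dots,M_n]$ is abbreviated $[M_i]$. A random matrix $N$ is $v$-sub-Gaussian if $\mathbb Ee^{\langle N,M\rangle}\le e^{v\|M\|_F^2/2}$ for all $M$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

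### 1.4. Outline of the Paper

Section 2 defines the problem. Section 3 gives the estimator and its risk, Section 4 gives the lower bounds, and Section 5 discusses limitations. All proofs are in the appendices.

## 2. Model Framework

### 2.1. Linear and Logistic Matrix Regression

We observe independent pairs $(X_{ij},Y_{ij})$ for $i\le n$ and $j\le m$. Each $X_{ij}\in\mathbb R^{p\times p}$ has independent standard normal entries, and the responses follow one of two models.

- **Model I (linear trace regression).** $Y_{ij}=\langle X_{ij},B_i\rangle+\sigma\varepsilon_{ij}$, with independent standard normal errors and $\sigma\ge1$.
- **Model II (matrix logistic regression).** $Y_{ij}\in\{-1,1\}$ and $\mathbb P(Y_{ij}=1\mid X_{ij})=(1+e^{-\langle X_{ij},B_i\rangle})^{-1}$. Here we set $\sigma=1$.

Let $\mathcal B(r,K,\nu)$ consist of the collections $(B_1,\dots,B_n)$ for which there are $K$-frames $C,R$ with
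$$B_i=P_CB_iP_R,\qquad \operatorname{rank}(B_i)\le r,\qquad\|B_i\|_F\le1,$$
$$\frac1n\sum_iB_iB_i^\top\succeq\nu P_C,\qquad\frac1n\sum_iB_i^\top B_i\succeq\nu P_R.\tag{2.1}$$
The rank constraints are those of the minimax class in Wang et al. (2025), and (2.1) is a pooled signal strength condition. Unlike the upper bounds of that paper, we place no floor on the singular values of a single individual.

Taking traces in (2.1) shows that $\nu\le1/K$, and the class is empty unless $nr\ge K$. Throughout, we assume
$$1\le r\le K\le p/2,\qquad0<\nu\le1/(4K).$$
The subspaces are called well represented when $\nu\asymp1/K$.

### 2.2. Identification and Loss

Condition (2.1) identifies $P_C$ and $P_R$. We study
$$\mathcal R=\inf_{\hat C,\hat R}\ \sup_{\mathcal B(r,K,\nu)}\mathbb E\,\ell(\hat C,\hat R),\qquad \ell(\hat C,\hat R)=\frac{\|P_{\hat C}-P_C\|_F^2+\|P_{\hat R}-P_R\|_F^2}{K}.$$
The rates depend on $m$, $\nu$ and $\sigma$ only through
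$$\mu=m\nu/\sigma^2,$$
the signal-to-noise ratio that an average individual contributes to one shared direction.

## 3. Estimation Methodology

### 3.1. Subspace Peeling Algorithm

The observations of each individual are divided into disjoint batches. A batch $\mathcal J$ gives the statistics
$$\hat B_i=\frac{\sigma}{|\mathcal J|}\sum_{j\in\mathcal J}\operatorname{sgn}(Y_{ij})X_{ij},$$
whose means are positive multiples of the $B_i$. For matrices $M,M'$ of equal size, let $\operatorname{Top}_l(M,M')$ be the projector onto the eigenvectors of the $l$ largest eigenvalues of $MM'^\top+M'M^\top$.

The following calculation motivates the algorithm. Suppose that $k$ of the $K$ column directions are still unresolved. Restricted to them, each individual has a noisy $k\times K$ matrix of rank at most $r$. Its $r$ leading empirical directions miss signal energy of order at most $r\sqrt{kK}\,\sigma^2/m$. Every shared direction carries energy at least $\nu$, so only about $r\sqrt{kK}/\mu$ directions can remain unresolved. Pooling the residuals locates them, and the step can be repeated. The map $k\mapsto r\sqrt{kK}/\mu$ has the fixed point $Kr^2/\mu^2$, which produces the $m^{-4}$ regime.

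Fix a sufficiently large absolute constant $A$, and set
$$\bar k=\max\Big\{\mu,\frac{A^2Kr^2}{\mu^2}\Big\},\qquad T=\max\big\{0,\lfloor\log_4(K/\bar k)\rfloor\big\},$$
$$k_t=\lceil4^{-t}K\rceil,\qquad w_t=(2^{-t}+2^{t-T})^{1/2}.$$

**Algorithm 1 (Subspace Peeling).** Each execution of lines 1, 2(a), 2(b) and 3 uses two new batches, whose statistics are written without and with a prime. The batch size is $\lceil m/8\rceil$ in lines 1 and 3, and $\lceil w_tm/100\rceil$ in round $t$.

1. Choose $K$-frames $\tilde C,\tilde R$ with
$$P_{\tilde C}=\operatorname{Top}_K([\hat B_i],[\hat B_i']),\qquad P_{\tilde R}=\operatorname{Top}_K([\hat B_i^\top],[\hat B_i'^\top]).$$
For every later batch, write $\hat G_i=\tilde C^\top\hat B_i\tilde R$. Set $S_0=I_K$.
2. For $t=0,\dots,T-1$, compute the following projectors, taking all eigenvectors within the range of $S_t$.
   - (a) For each $i$, let $\Pi_{it}=\operatorname{Top}_r(S_t\hat G_i,S_t\hat G_i')$.
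   - (b) Let $S_{t+1}=\operatorname{Top}_{k_{t+1}}\big([(S_t-\Pi_{it})\hat G_i],[(S_t-\Pi_{it})\hat G_i']\big)$.
3. Form
$$F_i=S_T+\sum_{t<T}(S_t-S_{t+1})\Pi_{it},\qquad\hat M=\frac1n\sum_i\hat B_i'\tilde R\,(F_i\hat G_i)^\top.$$

**Output:** a $K$-frame $\hat C$ whose span contains the columns of $\hat M$. The same procedure applied to the transposed covariates gives $\hat R$.

### 3.2. Statistical Guarantees

Define
$$n_0=A^2\Big(\frac{p^2}{\mu^2}+\frac p\mu\Big),\qquad G_i=\tilde C^\top(\mathbb E\hat B_i)\tilde R,\qquad\Gamma=\frac1n\sum_iG_iG_i^\top.$$
The filters $F_i$ pass little noise, and together they preserve the signal in every direction.

**Proposition 3.1 (Properties of the Filters).** *Let $m\ge4$ and $n\ge n_0$. Algorithm 1 uses at most $m$ observations per individual, and*
$$\|F_i\|_F^2\le9\min\{K,\bar k\},\qquad\|F_i\|^2\le\max\{1,K/\mu\}.$$
*With probability $1-O\{n_0/(np)+K/(n\mu)\}$, the residuals $H_i=G_i-F_iG_i$ satisfy*
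$$\Gamma\succeq\frac{\nu}{36}I_K,\qquad\frac1n\sum_iH_iH_i^\top\preceq\frac1{16}\Gamma.\tag{3.1}$$

**Theorem 3.2 (Rate of Subspace Peeling).** *In Models I and II, if $m\ge4$ and $n\ge n_0$, then*
$$\sup_{\mathcal B(r,K,\nu)}\mathbb E\,\ell(\hat C,\hat R)\lesssim\frac p{n\mu}+\frac{pK}{n\mu^2}\min\Big\{1,\frac{r^2}{\mu^2}\Big\}.$$

The first term is the parametric rate for the $O(pK)$ shared parameters. The second is the price of the unknown loadings. No individual needs to be estimable from its own data.

## 4. Minimax Optimality

### 4.1. Lower Bound and the Four-Thirds Law

Let $A_0$ be a sufficiently large absolute constant.

**Theorem 4.1 (Minimax Lower Bound).** *In Models I and II, if $K\ge A_0$ and $nr\ge A_0K$, then for every $m\ge1$,*
$$\mathcal R\gtrsim\min\Big\{1,\frac p{n\mu}\Big\}+\min\Big\{1,\frac{pK}{n\mu^2}\Big\}\min\Big\{1,\frac{r^2}{\mu^2}\Big\}.$$

In the populations used to prove this bound, the nonzero singular values of each $B_i$ are equal. The difficulty therefore does not come from ill-conditioned individuals.

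When $n\ge n_0$, both $p/(n\mu)$ and $pK/(n\mu^2)$ are at most one. Theorems 3.2 and 4.1 then match.

**Corollary 4.2 (Four-Thirds Law).** *Under the conditions of both theorems,*
$$\mathcal R\asymp\frac p{n\mu}\left(1+\min\Big\{\frac K\mu,\frac{Kr^2}{\mu^3}\Big\}\right).$$
*Hence $\mathcal R\asymp p/(n\mu)$ if and only if $\mu\gtrsim(r^2K)^{1/3}$. For well-represented subspaces, this condition is*
$$m\gtrsim\sigma^2r^{2/3}K^{4/3}.$$

For well-represented subspaces, a design with $m\asymp\sigma^2rK$ has worst-case risk $K/r$ times the parametric rate. Between the two thresholds, doubling $m$ divides the rate by sixteen, whereas doubling $n$ divides it by two.

### 4.2. Loss of Ignoring the Rank of the Loadings

Setting $r=K$ in Corollary 4.2 gives the rate $p/(n\mu)+pK/(n\mu^2)$ for unrestricted cores. The rank constraint thus has no effect on the rate when $\mu\lesssim r$ or $\mu\gtrsim K$. Its largest benefit is a factor $(K/r)^{2/3}$, reached at $\mu\asymp(r^2K)^{1/3}$. For the largest principal angle, the factor $\min\{1,r^2/\mu^2\}$ is absent.

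**Theorem 4.3 (Lower Bound in Operator Norm).** *Under the conditions of Theorem 4.1, for every $r\ge1$,*
$$\inf_{\hat C}\sup_{\mathcal B(r,K,\nu)}\mathbb E\|P_{\hat C}-P_C\|^2\gtrsim\min\Big\{1,\frac p{n\mu}+\frac{pK}{n\mu^2}\Big\}.$$

When $p\asymp K$, this also shows that $n\gtrsim n_0$ is necessary for estimating every shared direction accurately.

## 5. Conclusion and Discussion

The cost of low-rank loadings is not determined by their number of parameters. Once $\mu$ exceeds $r$, a block of about $Kr^2/\mu^2$ shared directions can still be as hard to learn as under unrestricted loadings. That block dominates the risk until $\mu^3\asymp r^2K$.

Our upper bound is proved for $n\ge n_0$, and we do not know whether Theorem 4.1 is tight for smaller $n$. In the analogous denoising problem, Agterberg (2026) gives low-degree evidence that polynomial-time methods need $n\gtrsim p^2/\mu^2$. The algorithm takes $r$, $K$ and $\mu$ as inputs. The analysis uses Gaussian covariates, equal row and column dimensions, and noise at least as large as the signal. Adaptation and nearly noiseless responses remain open.

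## Appendix A. Statistical Convergence Analysis

Put $v=\sigma^2/m=\nu/\mu$ and $\gamma=n/n_0\ge1$. Implied constants do not depend on $A$ until the last step of Section A.2. Each line of the algorithm is analyzed conditionally on all batches used before it.

### A.1. Proof of Proposition 3.1

*Step 1 (Notation and deterministic bounds).* If $T\ge1$, then $4^T\le K/\bar k<4^{T+1}$. Together with $\bar k^3\ge K$, this gives, for $t\le T$,
$$2^T\le\frac\mu{Ar},\quad T+1\le\frac K\mu,\quad r\le\bar k\le k_T\le8\bar k,\quad k_t\le4^{-t}p,\quad4^{-T}p\ge p^{1/3}.\tag{A.1}$$
Also $\sum_{t<T}w_t<6$, so at most $0.74m+4(T+1)$ observations are used. This is at most $m$, because $m\ge4K\mu$ and $\mu\ge2$. If $T=0$, the number used is $4\lceil m/8\rceil\le m$.

The summands of $F_i$ have orthogonal ranges. Hence $\|F_i\|^2\le T+1$ and $\|F_i\|_F^2\le rT+k_T$. For $T\ge1$, the stated bounds follow from (A.1), since $rT\le\mu\le\bar k\le K$. For $T=0$, they follow from $F_i=I_K$ and $K<4\bar k$.

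We have $\mathbb E\hat B_i=\bar B_i:=\alpha_iB_i$. In Model I, $\alpha_i=\sigma\sqrt{2/\pi}\,(\sigma^2+\|B_i\|_F^2)^{-1/2}$. In Model II, Stein's identity gives $\alpha_i=\frac12\mathbb E\operatorname{sech}^2(\langle X_{ij},B_i\rangle/2)$. In both cases $1/3\le\alpha_i\le1$, so the $\bar B_i$ satisfy (2.1) with $\nu/9$ in place of $\nu$. Since $|\operatorname{sgn}(Y)\langle X,M\rangle|=|\langle X,M\rangle|$ almost surely, the error $\hat B_i-\bar B_i$ is $O(\sigma^2/|\mathcal J|)$-sub-Gaussian.

*Step 2 (Initialization).* Apply Lemma A.2 to the $p\times np$ matrix $[\bar B_i]$, with $l=K$ and $u=\gamma p$. With probability at least $1-e^{-\gamma p}$,
$$\frac\nu9\|(I-P_{\tilde C})C\|^2\le\frac1n\|(I-P_{\tilde C})[\bar B_i]\|^2\lesssim v\Big(\frac p{\sqrt{n_0}}+\frac p{n_0}\Big)\lesssim\frac\nu A.$$
The same holds for $\tilde R$. For large $A$, we obtain $\tilde C^\top P_C\tilde C\succeq I/2$ and $R^\top P_{\tilde R}R\succeq I/2$. Therefore
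$$\Gamma=\tilde C^\top\Big(\frac1n\sum_i\bar B_iP_{\tilde R}\bar B_i^\top\Big)\tilde C\succeq\frac\nu{18}\tilde C^\top P_C\tilde C\succeq\frac\nu{36}I.$$

*Step 3 (One round).* Let $H_{it}=(S_t-\Pi_{it})G_i$. In round $t$ the noise is $O(v/w_t)$-sub-Gaussian. Regard $S_tG_i$ as a $k_t\times K$ matrix of rank at most $r$. By Lemma A.2, for each $u\ge k_t$,
$$\|H_{it}\|_F^2\le r\|H_{it}\|^2\lesssim\frac{rv}{w_t}(\sqrt{Ku}+u)$$
with probability at least $1-e^{-u}$. Thus $(\mathbb E\|H_{it}\|_F^4)^{1/2}\lesssim rv\sqrt{k_tK}/w_t$. The $H_{it}$ are conditionally independent across $i$, so Chebyshev's inequality gives
$$\frac1n\|[H_{it}]\|_F^2\lesssim\frac{rv\sqrt{k_tK}}{w_t}$$
with probability at least $1-1/n$. On this event, $k_{t+1}\ge k_t/4$ and (A.1) imply
$$\frac1n\sigma^2_{k_{t+1}+1}([H_{it}])\lesssim\frac{rv}{w_t}\sqrt{\frac K{k_t}}\le\frac{\nu r2^t}{\mu w_t}\le\frac{\nu\,2^{t-T}}{Aw_t}.$$

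Now apply Lemma A.2 to the $k_t\times nK$ matrix $[H_{it}]$ in line 2(b), with $u=\gamma4^{-t}p\ge k_t$. By (A.1), with probability at least $1-e^{-\gamma p^{1/3}}$,
$$\begin{aligned}\frac1n\|(S_t-S_{t+1})[H_{it}]\|^2&\lesssim\frac{\nu\,2^{t-T}}{Aw_t}+\frac v{w_t}\Big(\sqrt{\frac{4^{-t}pK}{n_0}}+\frac{4^{-t}p}{n_0}\Big)\\&\lesssim\frac{\nu(2^{t-T}+2^{-t})}{Aw_t}=\frac{\nu w_t}A.\end{aligned}\tag{A.2}$$

*Step 4 (Combining the rounds).* The definition of $F_i$ gives $H_i=\sum_{t<T}(S_t-S_{t+1})H_{it}$. These summands have orthogonal ranges that do not depend on $i$. By (A.2),
$$\frac1n\|[H_i]\|^2\le\sum_{t<T}\frac1n\|(S_t-S_{t+1})[H_{it}]\|^2\lesssim\frac\nu A.$$
For large $A$, this proves (3.1). The total failure probability is at most
$$\frac Tn+(T+2)e^{-\gamma p^{1/3}}\lesssim\frac K{n\mu}+\frac1{\gamma p}.\qquad\square$$

### A.2. Proof of Theorem 3.2

Condition on the batches used before line 3, and suppose that (3.1) holds. In line 3, write $\hat G_i=G_i+N_i$ and $\Psi_i=F_i\hat G_i=G_i-H_i+F_iN_i$. Then $\hat M=M+E$, where
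$$M=\frac1n\sum_i\bar B_i\tilde R\Psi_i^\top,\qquad E=\frac1n\sum_i(\hat B_i'-\bar B_i)\tilde R\Psi_i^\top.$$
The columns of $M$ lie in the span of $C$, whatever the filters are.

*Step 1 (Invertibility).* We have $\tilde C^\top M=\Gamma^{1/2}(I-\Xi_1+\Xi_2)\Gamma^{1/2}$, with
$$\Xi_1=\frac1n\sum_i\Gamma^{-1/2}G_iH_i^\top\Gamma^{-1/2},\qquad\Xi_2=\frac1n\sum_i\Gamma^{-1/2}G_iN_i^\top F_i^\top\Gamma^{-1/2}.$$
By Cauchy–Schwarz and (3.1), $\|\Xi_1\|\le1/4$. For unit vectors $x,y$, the variable $x^\top\Xi_2y$ is $O\{\max_i\|F_i\|^2/(n\mu)\}$-sub-Gaussian. A union bound over $1/4$-nets shows that, with probability at least $1-e^{-\gamma p}$,
$$\|\Xi_2\|^2\lesssim\frac{\gamma p}{n\mu}\Big(1+\frac K\mu\Big)\le A^{-2}.$$
For large $A$, this gives $\|\Xi_2\|\le1/4$.

On that event, let $D=(\tilde C^\top M)^{-1}$ and write $MD=CQ$. Since $\tilde C^\top CQ=I$, we have $\sigma_K(Q)\ge1$. Since $(I-P_{\hat C})(M+E)=0$,
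$$\|(I-P_{\hat C})C\|_F\le\|ED\|_F\le\frac{12}{\sqrt\nu}\|E\Gamma^{-1/2}\|_F.\tag{A.3}$$

*Step 2 (Variance).* The two batches are independent, so
$$\mathbb E\|E\Gamma^{-1/2}\|_F^2\lesssim\frac{vp}{n^2}\sum_i\mathbb E\|\Gamma^{-1/2}\Psi_i\|_F^2.$$
The three parts of $\Psi_i$ satisfy
$$\frac1n\sum_i\|\Gamma^{-1/2}G_i\|_F^2=K,\qquad\frac1n\sum_i\|\Gamma^{-1/2}H_i\|_F^2\le K,\qquad\mathbb E\|\Gamma^{-1/2}F_iN_i\|_F^2\lesssim\frac{K\|F_i\|_F^2}\mu.$$

*Step 3 (Conclusion).* Use $\|P_{\hat C}-P_C\|_F^2=2\|(I-P_{\hat C})C\|_F^2$ in (A.3), and argue likewise for $\hat R$. The good events contribute at most a constant times
$$\frac p{n\mu}\Big(1+\frac{\min\{K,\bar k\}}\mu\Big)$$
to the risk, which is of the claimed order.

The loss is at most $4$, and the bad events have probability $O\{p/(n\mu)+p/(n\mu^2)\}$. If $\mu\ge1$, this is bounded by the first term of the theorem. If $\mu<1\le r$, it is bounded by the second. $\square$

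### A.3. Auxiliary Lemmas

**Lemma A.1.** *Let $N,N'\in\mathbb R^d$ be independent and $v$- and $v'$-sub-Gaussian. If $\lambda^2vv'\le1/2$, then $\mathbb Ee^{\lambda\langle N,N'\rangle}\le e^{d\lambda^2vv'}$.*

*Proof.* For an independent standard normal vector $Z$,
$$\mathbb Ee^{\lambda\langle N,N'\rangle}\le\mathbb Ee^{\lambda^2v'\|N\|^2/2}=\mathbb Ee^{\lambda\sqrt{v'}\langle N,Z\rangle}\le(1-\lambda^2vv')^{-d/2}\le e^{d\lambda^2vv'}.\qquad\square$$

**Lemma A.2.** *Let $H\in\mathbb R^{k\times d}$ be fixed, and let $N,N'$ be independent $v$-sub-Gaussian matrices. Put $\Pi=\operatorname{Top}_l(H+N,H+N')$. For $u\ge k$, with probability at least $1-e^{-u}$,*
$$\|(I-\Pi)H\|^2\lesssim\sigma_{l+1}^2(H)+v(\sqrt{du}+u).$$

*Proof.* Let $V$ be a frame spanning the row space of $H$. It has at most $k$ columns. Chernoff's bound, Lemma A.1 and $1/4$-nets give, with the stated probability,
$$\|(N+N')V\|^2\lesssim vu,\qquad\|NN'^\top\|\lesssim v(\sqrt{du}+u).$$
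Let $\hat\Sigma$ be the symmetric part of $(H+N)(H+N')^\top$. For every unit vector $x$,
$$\big|x^\top\hat\Sigma x-\|H^\top x\|^2\big|\le\|H^\top x\|\,\|(N+N')V\|+\|NN'^\top\|\le\tfrac12\|H^\top x\|^2+\beta,$$
where $\beta\lesssim v(\sqrt{du}+u)$. If $\Pi x=0$, then
$$\tfrac12\|H^\top x\|^2-\beta\le x^\top\hat\Sigma x\le\lambda_{l+1}(\hat\Sigma)\le\tfrac32\sigma_{l+1}^2(H)+\beta.\qquad\square$$

## Appendix B. Minimax Optimality Results

### B.1. The Information Carried by One Individual

Let $G$ be a random unit vector in $\mathbb R^d$, and let $W_1,W_2,\dots$ be independent standard normal vectors. Draw $y_j$ from Model I or II with index $b\langle W_j,G\rangle$, where $0<b\le1$, and put $\rho=b/\sigma$.

The law of $y_j$ given $G$ does not depend on $G$. Let $\mathbb Q$ make all the $W_j$ and $y_j$ independent, with their original marginals. Let $\Lambda_j$ be the density of the first $j$ pairs with respect to $\mathbb Q$, with $G$ integrated out. Define
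$$\mathcal I=\mathbb E_{\mathbb Q}\frac{\|\nabla_{W}\Lambda_m\|^2}{\Lambda_m},\qquad W=(W_1,\dots,W_m).$$
Write $q=\langle G,G'\rangle$. The symbol $\mathbb E_j$ denotes expectation when $G,G'$ are conditionally independent posterior draws given $j$ observations, averaged over those observations. Thus $\mathbb E_0$ refers to two prior draws.

**Proposition B.1.** *We always have $\mathcal I\lesssim m\rho^2$. Suppose in addition that*
$$\mathbb E_0e^{\lambda q}\le e^{4\lambda^2/d}\quad\text{for }|\lambda|\le\lambda_0,\qquad\text{where }\sqrt d/4\le\lambda_0\le d.\tag{B.1}$$
*There is an absolute constant $c_1\in(0,1)$ such that $m\rho^2\le c_1\lambda_0$ implies $\mathcal I\lesssim(m\rho^2)^2/d$.*

*Proof. Step 1 (Reduction to posterior overlaps).* Expand the likelihood ratio of one pair, given $G$, in orthonormal Hermite polynomials:
$$g_G(w,y)=\sum_{l\ge0}\zeta_l(y)h_l(\langle w,G\rangle),\qquad\zeta_0=1,\quad a_l=\mathbb E\zeta_l(y)^2.$$
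In Model I, Mehler's formula gives $a_l=\{\rho^2/(1+\rho^2)\}^l$. In Model II, $g_G=1+y\tanh(bz/2)$ with $z=\langle w,G\rangle$. Its first two derivatives in $z$ are bounded by $b$ and $b^2$, so $a_1\le b^2$ and $\sum_ll(l-1)a_l\le b^4$. In both models,
$$a_1\le\rho^2,\qquad\sum_{l\ge2}l^2a_l\lesssim\rho^4.$$
Consequently,
$$0\le\mathcal K(q):=\mathbb E_{\mathbb Q}[g_Gg_{G'}]=\sum_la_lq^l\le\exp\{a_1q+O(\rho^4q^2)\}.\tag{B.2}$$

Write $\Lambda_m=\Lambda_{m-1}f(W_m,y_m)$, where $f$ is the posterior mean of $g_G$ given $m-1$ observations. For fixed $y$, the function $f(\cdot,y)$ satisfies the conditions of Lemma B.2. Each $h_l(\langle\cdot,G\rangle)$ is an eigenfunction of the operator $\mathcal L$ of that lemma, with eigenvalue $-l$. By exchangeability of the observations,
$$\mathcal I\le8m\sum_{l\ge1}l^2a_l\,\mathbb E_{m-1}q^l\lesssim ma_1\mathbb E_{m-1}q+m\rho^4\,\mathbb E_{m-1}q^2.\tag{B.3}$$
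Since $|q|\le1$ and $\rho\le1$, the first claim follows.

*Step 2 (The mean overlap).* Let $\bar G_j$ be the posterior mean after $j$ observations. It is a martingale, so $\mathbb E_jq=\mathbb E\|\bar G_j\|^2$ is nondecreasing in $j$.

Put $D_j=\mathbb E_{\mathbb Q}[\Lambda_j\log\Lambda_j]$. Given the first $j$ pairs and $y_{j+1}$, the vector $W_{j+1}$ has mean $\zeta_1(y_{j+1})\bar G_j$. A law with mean $x$ has Kullback–Leibler divergence at least $\|x\|^2/2$ from the standard normal law. The chain rule therefore gives $D_{j+1}-D_j\ge a_1\mathbb E_jq/2$. Summing over $m\le j<2m$ and using Jensen's inequality,
$$\tfrac12ma_1\mathbb E_{m-1}q\le D_{2m}\le\log\mathbb E_{\mathbb Q}\Lambda_{2m}^2=\log\mathbb E_0\mathcal K(q)^{2m}.\tag{B.4}$$

By (B.1), $\mathbb P_0(|q|>x)\le2\exp(-\min\{dx^2/16,\lambda_0x/2\})$. For $0\le u\le\lambda_0/32$, this gives
$$\mathbb E_0e^{uq^2}\le1+\int_0^14ux\,(e^{-dx^2/32}+e^{-\lambda_0x/4})\,dx=1+O(u/d).$$
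Apply Cauchy–Schwarz to the two factors in (B.2), and use this bound and (B.1). For small $c_1$, the right side of (B.4) is $O(m^2\rho^4/d)$.

*Step 3 (The squared overlap).* For any bounded function $\phi$,
$$\mathbb E_j\phi(q)\le\{\mathbb E_0[\phi(q)^2\mathcal K(q)^j]\}^{1/2}.$$
To see this, write the left side as $\mathbb E_{\mathbb Q}[\Lambda_j\bar\phi]$, where $\bar\phi$ is the posterior average of $\phi(q)$. Bound it by $(\mathbb E_{\mathbb Q}[\Lambda_j^2\bar\phi^2])^{1/2}$, and apply Jensen's inequality to $\bar\phi^2$.

Take $\phi(q)=e^{a|q|}$ with $a=\sqrt d/16+m\rho^2$. By (B.2), $\mathcal K(q)^{m-1}\le e^{O(m\rho^2)|q|}$. For small $c_1$, we have $2a+O(m\rho^2)\le\lambda_0$, so (B.1) gives $\mathbb E_{m-1}e^{a|q|}\le2e^{O(a^2/d)}$. Integrating the resulting tail bound,
$$\mathbb E_{m-1}q^2\lesssim\frac{a^2}{d^2}+\frac1{a^2}\lesssim\frac1d+\frac{m^2\rho^4}{d^2}\lesssim\frac md.$$
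The last inequality uses $m\rho^2\le d$. Both terms of (B.3) are now $O(m^2\rho^4/d)$. $\square$

### B.2. Proofs of Theorems 4.1 and 4.3

*Step 1 (The prior).* Let $k\le K/2$ be a positive integer. Put $s=\min\{r,\lfloor k/2\rfloor\}$ if $k\ge2$, and $s=1$ if $k=1$. Fix $K$-frames $R$ and $[C_0,C_1]$, where $C_0$ has $k$ columns. Let $\Omega$ be a uniform $k$-frame in the orthogonal complement of $[C_0,C_1]$. For $0<\delta\le1/2$, set
$$C_\Omega=\sqrt{1-\delta}\,C_0+\sqrt\delta\,\Omega,\qquad C=[C_\Omega,C_1].$$

For the first $n_1=\lfloor n/2\rfloor$ individuals, let
$$B_i=b\,C_\Omega G_iR^\top,\qquad G_i=U_iV_i^\top/\sqrt s,\qquad b^2=8k\nu\le1,$$
where $U_i$ and $V_i$ are independent uniform $s$-frames in $\mathbb R^k$ and $\mathbb R^K$.

The remaining individuals are deterministic. Put $r'=\min\{r,K-k\}$, and list the columns of $C_1$ and of $R$ periodically as $x_1,x_2,\dots$ and $z_1,z_2,\dots$. The $i$-th remaining individual has coefficient
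$$\sqrt{4K\nu/r'}\sum_{(i-1)r'<l\le ir'}x_lz_l^\top.$$
It has rank $r'$ and Frobenius norm at most one. Every column is used at least $nr'/(4K)$ times, so these individuals give (2.1) on the spans of $C_1$ and $R$.

It remains to cover the span of $C_\Omega$. For a unit vector $x$, the variable $k\|U_i^\top x\|^2$ has the law of $\mathbb E[\sum_{l\le s}Z_l^2\mid Z/\|Z\|]$, where $Z\sim N(0,I_k)$. Its moment generating function is therefore at most that of $\chi_s^2$. We also have $n_1s\ge A_0k/9$. Chernoff's bound and a $1/4$-net give
$$\frac1{n_1}\sum_{i\le n_1}G_iG_i^\top\succeq\frac1{2k}I_k$$
with probability at least $3/4$. On this event the collection belongs to $\mathcal B(r,K,\nu)$.

*Step 2 (Mutual information).* Each of the first $n_1$ individuals follows the experiment of Section B.1, with $d=kK$, $m\rho^2=8k\mu$ and
$$W_j=C_\Omega^\top X_{ij}R=\sqrt{1-\delta}\,W_j^0+\sqrt\delta\,\Omega^\top X_{ij}R,\qquad W_j^0=C_0^\top X_{ij}R.$$
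Extend $\mathbb Q$ so that the full covariates are independent of the responses. Let $(\mathsf P_u)$ be the Ornstein–Uhlenbeck semigroup acting on $W$, and define $\tau$ by $e^{-2\tau}=1-\delta$, so that $\tau\le\delta$.

Under $\mathbb Q$, the conditional expectation of $\Lambda_m(W,y)$ given $(W^0,y)$ is $\mathsf P_\tau\Lambda_m(W^0,y)$. This is a density that does not involve $\Omega$. The divergence of the individual's law from it equals
$$\mathbb E_{\mathbb Q}[\Lambda_m\log\Lambda_m]-\mathbb E_{\mathbb Q}[\mathsf P_\tau\Lambda_m\log\mathsf P_\tau\Lambda_m]=\int_0^\tau\mathbb E_{\mathbb Q}\frac{\|\nabla\mathsf P_u\Lambda_m\|^2}{\mathsf P_u\Lambda_m}\,du\le\delta\,\mathcal I.$$
The equality is de Bruijn's identity (Bakry, Gentil and Ledoux, 2014). The inequality follows from $\nabla\mathsf P_u=e^{-u}\mathsf P_u\nabla$ and Cauchy–Schwarz. The other individuals do not depend on $\Omega$, so $I(\Omega;\text{data})\le n\delta\mathcal I$.

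*Step 3 (Fano's inequality).* Let $C,C'$ correspond to $\Omega,\Omega'$. Comparing off-diagonal blocks gives
$$\|P_C-P_{C'}\|_F^2\ge2\delta(1-\delta)\|\Omega-\Omega'\|_F^2\ge\delta\|\Omega-\Omega'\|_F^2.$$
If both projectors are at squared distance less than $\delta k/4$ from one fixed matrix, then $\langle\Omega,\Omega'\rangle>k/2$. By Lemma B.3, $\Omega$ is $(4/p)$-sub-Gaussian. Each such ball therefore has prior mass at most $e^{-pk/32}$.

Fano's inequality for a general prior (Chen, Guntuboyina and Zhang, 2016) now gives, for every estimator,
$$\mathbb P\big(\|P_{\hat C}-P_C\|_F^2<\delta k/4\big)\le\frac{n\delta\mathcal I+\log2}{pk/32}.$$
Take $\delta=\min\{1/2,\ pk/(128n\mathcal I)\}$, so that the right side is at most $1/2$. The prior gives mass at least $3/4$ to $\mathcal B(r,K,\nu)$. Hence
$$\mathcal R\gtrsim\frac kK\min\Big\{1,\frac{pk}{n\mathcal I}\Big\}.\tag{B.5}$$

*Step 4 (Choice of the block).* With $k=\lfloor K/2\rfloor$ and $\mathcal I\lesssim k\mu$, (B.5) gives the first term of Theorem 4.1.

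For the second term, let $k\ge2$. Two prior draws have overlap $q=s^{-1}\langle U^\top U',V^\top V'\rangle$. By Lemma B.3, these two independent $s\times s$ matrices are $(2/k)$- and $(2/K)$-sub-Gaussian. Lemma A.1 then gives (B.1) with $\lambda_0=s\sqrt{kK}/4$. With $c_2=(c_1/32)^2$, Proposition B.1 shows that
$$k\le c_2s^2K/\mu^2\quad\Longrightarrow\quad\mathcal I\lesssim k\mu^2/K.\tag{B.6}$$

Put $k_*=K\min\{1,r^2/\mu^2\}$ and $A_1=5/c_2$, and take $A_0\ge A_1$. If $k_*<A_1\mu$, the second term of the theorem is at most $A_1$ times the first, and we are done.

Otherwise $k_*\ge A_1$. This is immediate when $\mu\ge1$, and $k_*=K$ when $\mu<1$. Take $k=\lfloor c_2k_*\rfloor$, so that $\max\{2,c_2k_*/2\}\le k\le K/2$. If $s=r$, the condition in (B.6) holds by the definition of $k_*$. If $s<r$, then $s\ge k/3$, and
$$\frac{c_2s^2K}{\mu^2}\ge k\,\frac{c_2^2k_*^2}{18\mu^2}\ge k.$$
In both cases, (B.5) and (B.6) give
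$$\mathcal R\gtrsim\frac{k_*}K\min\Big\{1,\frac{pK}{n\mu^2}\Big\}.$$
This proves Theorem 4.1.

*Step 5 (Operator norm).* Take $k=s=1$. Then $G_i$ is uniform on the unit sphere of $\mathbb R^K$, and (B.1) holds with $\lambda_0=K$. Proposition B.1 gives $\mathcal I\lesssim\min\{\mu,\mu^2/K\}$; when $8\mu>c_1K$, its first bound suffices for this. Moreover, $\|P_C-P_{C'}\|^2\ge\delta\|\Omega-\Omega'\|^2/2$. Step 3 therefore applies to the squared operator norm, with radius $\delta/8$. The resulting lower bound has order $\min\{1,p/(n\mathcal I)\}$, which proves Theorem 4.3. $\square$

### B.3. Auxiliary Lemmas

**Lemma B.2.** *Let $f>0$ be a smooth function on $\mathbb R^d$ that is bounded together with its first two derivatives. Suppose that $\mathbb Ef=1$ under the standard normal law, and put $\mathcal Lf=\Delta f-\langle w,\nabla f\rangle$. Then*
$$\mathbb E\frac{\|\nabla f\|^2}f\le8\,\mathbb E(\mathcal Lf)^2.$$

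*Proof.* Let $\beta=\mathbb E(\mathcal Lf)^2$. The Hermite expansion shows that $\mathbb E(f-1)^2$, $\mathbb E\|\nabla f\|^2$ and $\mathbb E\|\nabla^2f\|_F^2$ are all at most $\beta$. For $\eta>0$, Gaussian integration by parts and Cauchy–Schwarz give
$$\mathbb E\frac{\|\nabla f\|^4}{(f+\eta)^2}=\mathbb E\frac{\|\nabla f\|^2\mathcal Lf+2\nabla f^\top(\nabla^2f)\nabla f}{f+\eta}\le3\sqrt\beta\,\Big(\mathbb E\frac{\|\nabla f\|^4}{(f+\eta)^2}\Big)^{1/2}.$$
Letting $\eta\downarrow0$ yields $\mathbb E[\|\nabla f\|^4/f^2]\le9\beta$. Chebyshev's inequality gives $\mathbb P(f<1/2)\le4\beta$. Splitting on this event,
$$\mathbb E\frac{\|\nabla f\|^2}f\le2\beta+\sqrt{9\beta\cdot4\beta}=8\beta.\qquad\square$$

**Lemma B.3.** *A uniform $s$-frame $U$ in $\mathbb R^k$, with $s\le k/2$, is $(2/k)$-sub-Gaussian.*

*Proof.* Realize $U$ as the Gram–Schmidt orthonormalization of a standard normal $k\times s$ matrix $Z$. Then $\mathbb E[Z\mid U]=UD$, where $D$ is diagonal with entries $\mathbb E\chi_{k-l+1}\ge\sqrt{k-l}\ge\sqrt{k/2}$. By Jensen's inequality,
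$$\mathbb Ee^{\langle U,M\rangle}\le\mathbb Ee^{\langle Z,MD^{-1}\rangle}\le e^{\|M\|_F^2/k}.\qquad\square$$
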